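# A Short Proof of Strong Consistency for Mutual Information Estimates Based on Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Silva and Narayanan gave five conditions under which the histogram estimate of mutual information on a non-product data-dependent partition is strongly consistent. A short, self-contained proof of their theorem is presented. The estimation error is controlled by one multiplicative inequality, proved here in a paragraph, and the approximation error by one Lipschitz test function. The argument shows that two of the five conditions and the density assumption can be dropped, and it covers infinite mutual information. For Gessaman's partition and for median trees, the number of points per cell need only grow faster than $\log n$ and slower than $n$.**

***Index Terms*— Mutual information, histogram-based estimation, data-dependent partitions, strong consistency, symmetrization, relative deviations.**

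## I. Introduction

Mutual information (MI) measures how far the law of a pair of random vectors is from the product of its marginals. When the law is known only through a sample, a natural estimate divides the space into cells and replaces probabilities by frequencies. Adapting the cells to the sample puts the resolution where the data lie, but the same observations then both select the cells and measure them.

Lugosi and Nobel [2] developed a general theory of such partitions for density estimation and classification, and Darbellay and Vajda [3] used non-product partitions to estimate MI. Silva and Narayanan [1, Theorem 3] then proved a general strong consistency theorem for this problem. Their proof expands the estimation error into entropy terms. These are treated by three tail bounds, which rest on the Vapnik–Chervonenkis (VC) inequality [4] and on its extension to partitions in [2]. The approximation error is handled by approximating Borel sets with cells of an auxiliary refinement of the partition. We know of no different proof of the general theorem. Later work on pruned trees [5], [6] also uses additive deviation bounds, with more than $n^{2/3}$ points per cell.

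Two other lines of work supply the ideas used here. The first concerns relative deviations of frequencies, which go back to Vapnik and Chervonenkis (see [7]). Symmetrization arguments related to ours were given by Catoni [8] and by Zhivotovskiy and Hanneke [9]. The closest is that of Portier [10], who bounds an exponential moment by means of Jensen's inequality and exchanges with a second sample. Lemma 1 below follows that pattern, with weights chosen so that one algebraic identity treats both tails.

The second line concerns convergence of quantized divergences [11], [12]. We use the variational formula of Donsker and Varadhan [13] in the form given in [14]. Such a formula has been applied before to regular grids, for example in [15, Section 8].

### A. Contribution and Organization

Three observations shorten the proof.

1. The cells are products, so the complexity of their sides already bounds the complexity of the cells. Whole partitions never need to be counted.
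2. If the frequencies in the estimate have small *relative* error, the estimation error is a small multiple of one plus the quantized divergence. No expansion into entropies is needed.
3. Rounding a test function *down* on each cell can only improve the term of the variational formula that involves the product measure. The cells therefore need to be small only under the joint law, and no refinement is needed.

No lemma of [1] and no uniform deviation inequality is assumed. Beyond calculus, the proof uses only the inequalities of Jensen and Markov, the Borel–Cantelli lemma, and the density of bounded Lipschitz functions in $L^1$ of a finite Borel measure on $\mathbb R^d$.

Section II proves the multiplicative inequality, and Section III defines the estimate. Section IV states the results, whose proofs are in two short appendices. Section V, on which nothing else depends, revisits the two applications in [1]. Section VI concludes.

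## II. Preliminaries

Logarithms are natural, sets are Borel, and partitions are finite. The vectors $Z_1,Z_2,\dots$ are i.i.d. with law $P$ on $\mathbb R^d$. We write $Z_1^n=(Z_1,\dots,Z_n)$ and $P_n(C)=n^{-1}\sum_{i\le n}\mathbf 1_C(Z_i)$.

Finite families of sets chosen from the data are taken to be measurable in the usual sense, as is tacit in [1]. That is, the sets can be listed so that their number is a Borel function of $z_1^n$ and their indicators are Borel functions of $(z_1^n,z)$.

### A. Combinatorial Notions

The *trace* of a set $C$ on $z_1,\dots,z_n$ is the vector $(\mathbf 1_C(z_i))_{i\le n}$. The *shatter coefficient* $S_n(\mathcal C)$ of a class $\mathcal C$ is the largest number of distinct traces its members have on $n$ points. A trace on $2n$ points is determined by its two halves, and the trace of a product by those of its factors. Hence

$$S_{2n}(\mathcal C)\le S_n(\mathcal C)^2,\qquad S_n(\{C\times C':C\in\mathcal C,\ C'\in\mathcal C'\})\le S_n(\mathcal C)\,S_n(\mathcal C').\tag{1}$$

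### B. A Multiplicative Vapnik–Chervonenkis Inequality

**LEMMA 1:** Let $\mathcal F(Z_1^n)$ be a nonempty finite family chosen from a fixed class $\mathcal R$. For every $t\in(-1,1)$,

$$\mathbb E\max_{C\in\mathcal F(Z_1^n)}(1+t)^{nP_n(C)}(1-t)^{nP(C)}\le S_{2n}(\mathcal R).\tag{2}$$

*Proof:* Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, with empirical measure $P_n'$. Put

$$W(C)=(1+t)^{nP_n(C)}(1-t)^{nP'_n(C)}=\prod_{i=1}^n\bigl(1+t\mathbf 1_C(Z_i)\bigr)\bigl(1-t\mathbf 1_C(Z_i')\bigr)$$

and $G=\max_{C\in\mathcal F(Z_1^n)}W(C)$. By Jensen's inequality given $Z_1^n$, the left side of (2) is at most $\mathbb EG$. Exchanging $Z_i$ with $Z_i'$ for any set of indices preserves the joint law. It therefore suffices to bound, for fixed values of the $2n$ points, the average of $G$ over the $2^n$ exchanges.

Choose one representative in $\mathcal R$ for each trace on these points. After any exchange, $G$ is at most the sum of $W(C)$ over the representatives. Since

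$$\tfrac12\bigl[(1+ta)(1-tb)+(1+tb)(1-ta)\bigr]=1-t^2ab,$$

the average of each $W(C)$ over the exchanges is $\prod_i\bigl(1-t^2\mathbf 1_C(Z_i)\mathbf 1_C(Z_i')\bigr)\le1$. There are at most $S_{2n}(\mathcal R)$ representatives. □

### C. Data-Dependent Partitions

A *partition scheme* assigns a partition $\pi_n(z_1^n)$ of $\mathbb R^d$ to each $n$ and each $z_1^n$. For a partition $\pi$, let $U(\pi,\delta)$ be the union of its cells of Euclidean diameter greater than $\delta$.

Three more symbols are needed only to quote [1]. The range of $\pi_n(\cdot)$ is $\mathcal A_n$. The largest number of cells in a member of $\mathcal A_n$ is $\mathcal M(\mathcal A_n)$. The largest number of ways in which its members partition $n$ points is $\Delta_n^*(\mathcal A_n)$.

## III. The Mutual Information Estimate

For probability measures $P$ and $Q$ on $\mathbb R^d$, the Kullback–Leibler divergence is

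$$D(P\|Q)=\sup_\pi D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_{B\in\pi}P(B)\log\frac{P(B)}{Q(B)},\tag{3}$$

where $0\log(0/b)=0$ for $b\ge0$ and $a\log(a/0)=\infty$ for $a>0$. If $P$ is the law of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, with $d=p+q$, and $Q=P_X\times P_Y$, then $I(X;Y)=D(P\|Q)\in[0,\infty]$.

A scheme has *product cells* if each cell has the form $B=B_1\times B_2$ with $B_1\subset\mathbb R^p$ and $B_2\subset\mathbb R^q$. The partition itself need not be a product. We call $B_1\times\mathbb R^q$ and $\mathbb R^p\times B_2$ the *strips* of $B$, so that $Q(B)$ is the product of the $P$-probabilities of the two strips. The estimate studied in [1] is

$$\hat I_n(X;Y)=\sum_{B\in\pi_n(Z_1^n)}P_n(B)\log\frac{P_n(B)}{P_n(B_1\times\mathbb R^q)\,P_n(\mathbb R^p\times B_2)}.\tag{4}$$

## IV. Strong Consistency

As in [1], we compare both $\hat I_n(X;Y)$ and $I(X;Y)$ with

$$D_n=D_{\pi_n(Z_1^n)}(P\|Q).$$

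The first difference is the estimation error and the second is the approximation error.

### A. Controlling the Approximation Error

The following statement is deterministic. It extends [1, Theorem 7], where densities and a finite divergence are assumed.

**THEOREM 1:** Let $P$ and $Q$ be any probability measures on $\mathbb R^d$. Let $(\pi_n)$ be partitions with $P(U(\pi_n,\delta))\to0$ for every $\delta>0$. Then $D_{\pi_n}(P\|Q)\to D(P\|Q)$ in $[0,\infty]$.

(See Appendix I for the proof.)

### B. The Result

Let $\mathcal C_{[1,p],n}$ and $\mathcal C_{[p+1,d],n}$ be the classes of all sides $B_1$ and $B_2$, respectively, of cells of $\pi_n(z_1^n)$, as $z_1^n$ varies. Write

$$s_n=S_n(\mathcal C_{[1,p],n}),\qquad s_n'=S_n(\mathcal C_{[p+1,d],n}).$$

**THEOREM 2:** Let $(X,Y)$ have any law $P$, and let the scheme have product cells. Suppose that, for some sequence $(k_n)$ that is positive for large $n$:

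- **a.1:** $\log(n\,s_ns_n')/k_n\to0$;
- **a.2:** for all large $n$, almost surely (a.s.), every cell of $\pi_n(Z_1^n)$ contains at least $k_n$ sample points;
- **a.3:** for every $\delta>0$, $P(U(\pi_n(Z_1^n),\delta))\to0$ a.s.

Then $\hat I_n(X;Y)\to I(X;Y)$ a.s., whether $I(X;Y)$ is finite or infinite.

(See Appendix II for the proof.) The main theorem of [1] is a special case.

**COROLLARY 1** (Silva and Narayanan [1, Theorem 3]): Let $P$ have a Lebesgue density, and let the scheme have product cells. Suppose that, for some $\tau\in(0,1)$:

- **c.1:** $\log s_n=o(n^\tau)$ and $\log s_n'=o(n^\tau)$;
- **c.2:** $\log\Delta_n^*(\mathcal A_n)=o(n^\tau)$;
- **c.3:** $\mathcal M(\mathcal A_n)=o(n^\tau)$;
- **c.4:** for all $n$ and $z_1^n$, every cell of $\pi_n(z_1^n)$ contains at least $k_n$ of the points, where $k_n/n^{(1+\tau)/2}$ tends to a positive constant;
- **c.5:** the shrinking cell condition a.3 holds.

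Then $\hat I_n(X;Y)\to I(X;Y)$ a.s.

*Proof:* Since $\tau<(1+\tau)/2$, conditions c.1 and c.4 give a.1. Conditions c.4 and c.5 give a.2 and a.3. □

*Remark 1:* The density, c.2 and c.3 are not used. Condition a.1 also permits much smaller cell counts than c.4 does.

## V. Applications

Suppose the cells are rectangles, meaning products of intervals. The shrinking cell condition can then be checked through mean side lengths, as in [16, Theorem 20.2] and [1, Appendix III]. Here the means may be taken under $P_n$, which reduces the check to counting. Let $w_j(B)$ be the standard Gaussian measure of the $j$th side of $B$, and put

$$L_j(\pi)=\sum_{B\in\pi}P_n(B)\,w_j(B).$$

**PROPOSITION 1:** Suppose the cells are rectangles, a.2 holds with $k_n/\log n\to\infty$, and $L_j(\pi_n(Z_1^n))\to0$ a.s. for $j=1,\dots,d$. Then $\hat I_n(X;Y)\to I(X;Y)$ a.s.

*Proof:* Intervals have at most $(n+1)^2$ traces on $n$ points, so (1) gives $s_ns_n'\le(n+1)^{2d}$, and a.1 holds. The limit (8) of Appendix II uses only a.1 and a.2. It shows that, a.s., $P(B)\le2P_n(B)$ for all cells once $n$ is large.

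Fix $\delta,R>0$. A rectangle of diameter greater than $\delta$ that meets $[-R,R]^d$ has a side longer than $\delta/d$ that meets $[-R,R]$. This side has Gaussian measure at least some $\rho=\rho(\delta,R,d)>0$. Thus, for large $n$,

$$P(U(\pi_n(Z_1^n),\delta))\le P(\mathbb R^d\setminus[-R,R]^d)+\frac2\rho\sum_{j=1}^dL_j(\pi_n(Z_1^n)).$$

Letting $n\to\infty$ and then $R\to\infty$ gives a.3. □

The quantity $L_j$ equals $1$ for the trivial partition and never increases under refinement. Suppose every cell is cut along coordinate $j$ into pieces that each hold at most a fraction $\theta$ of its points. Then $L_j$ is multiplied by at most $\theta$, because the values of $w_j$ on the pieces add up to its value on the cell.

In both schemes below, $P$ is assumed to have a density, so that a.s. there are no ties in any coordinate.

### A. Statistically Equivalent Blocks

Given an integer $1\le l_n\le n$, put $T=\lfloor(n/l_n)^{1/d}\rfloor$. Gessaman's partition [17] is built in $d$ rounds. In round $j$, a cell with $m$ points is cut at order statistics of coordinate $j$ into $T$ pieces. The first $T-1$ hold $\lfloor m/T\rfloor$ points each, and the last holds the rest.

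**THEOREM 3:** If $l_n/\log n\to\infty$ and $l_n/n\to0$, the estimate (4) on Gessaman's partition is strongly consistent.

*Proof:* By induction, each cell holds at least $l_nT^{d-j}$ points after round $j$. This gives a.2 with $k_n=l_n$. A cell being cut has $m\ge l_nT$ points, and each of its pieces has at most $m/T+T$. Hence $L_j\le1/T+1/l_n\to0$, and Proposition 1 applies. □

### B. Tree-Structured Partitions

Given an integer $1\le k_n\le n$, start from $\mathbb R^d$ and use the coordinates cyclically, one per round. A cell with $m$ points is cut at its sample median into pieces with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ points, whenever $\lfloor m/2\rfloor\ge k_n$.

**THEOREM 4:** If $k_n/\log n\to\infty$ and $k_n/n\to0$, the estimate (4) on this tree is strongly consistent.

*Proof:* The stopping rule gives a.2. Every cell is cut in each of the first $r=\lfloor\log_2(n/k_n)\rfloor$ rounds, and each piece gets at most $2/3$ of its parent's points. Hence $L_j\le(2/3)^{\lfloor r/d\rfloor}\to0$, and Proposition 1 applies. □

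*Remark 2:* Theorems 4 and 5 of [1] give these conclusions when $l_n$ or $k_n$ is of order $n^\alpha$ with $2/3<\alpha<1$. A wider range was asked for in [1, Section VII].

## VI. Discussion and Future Work

Consistency of (4) follows from two facts. Cells that hold many points relative to their logarithmic complexity have small relative error, and shrinking cells reproduce Lipschitz test functions.

For $L_1$ density estimation on Gessaman's partition, $l_n\to\infty$ and $l_n/n\to0$ suffice (see [1, Remark 4]). Theorem 3 comes within a logarithmic factor of that range. Whether the factor can be removed for MI is not settled here.

## Appendix I: Proof of Theorem 1

By (3), $D_{\pi_n}(P\|Q)\le D(P\|Q)$, so only a lower bound is needed. For bounded Borel $g$, put

$$J(g)=\int g\,dP-\int e^{g-1}\,dQ.$$

For $a,b\ge0$, calculus gives $a\log(a/b)=\sup_{u\in\mathbb R}(au-be^{u-1})$. Applying this on each cell of a partition $\pi$ yields

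$$D_\pi(P\|Q)=\sup\{J(g):g\text{ is constant on each cell of }\pi\}.\tag{5}$$

Fix a real $c<D(P\|Q)$. By (3) and (5), $J(g)>c$ for some bounded $g$, say $|g|\le M$. Approximate $g$ in $L^1(P+Q)$ by Lipschitz functions, truncated at $\pm M$. On functions bounded by $M$, the functional $J$ is continuous in $L^1(P+Q)$. We may therefore assume that $g$ is also Lipschitz, with constant $K$.

Let $g_n$ equal $\inf_Bg$ on each cell $B\in\pi_n$. Then $g_n\le g$, so $\int e^{g_n-1}dQ\le\int e^{g-1}dQ$. Moreover $g-g_n\le K\delta$ outside $U(\pi_n,\delta)$. By (5),

$$D_{\pi_n}(P\|Q)\ge J(g_n)\ge J(g)-\int(g-g_n)\,dP\ge c-K\delta-2M\,P(U(\pi_n,\delta)).$$

Let $n\to\infty$, then $\delta\to0$, then $c\uparrow D(P\|Q)$. □

## Appendix II: Proof of Theorem 2

### A. The Relative Errors Vanish

Let $\mathcal F_n$ consist of the cells of $\pi_n(Z_1^n)$ and their strips.[^1] Let $\mathcal R_n$ be the class of all cells and strips that the rule $\pi_n(\cdot)$ can produce. By (1), $S_{2n}(\mathcal R_n)\le(s_ns_n'+s_n+s_n')^2$, so a.1 gives

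$$\gamma_n:=\frac{\log\bigl(n^2S_{2n}(\mathcal R_n)\bigr)}{k_n}\to0.$$

Fix $t\in(-1,1)$. By Lemma 1 and Markov's inequality, with probability at least $1-n^{-2}$,

$$(1+t)^{nP_n(C)}(1-t)^{nP(C)}\le n^2S_{2n}(\mathcal R_n)\quad\text{for all }C\in\mathcal F_n.\tag{6}$$

By the Borel–Cantelli lemma, a.s. (6) holds for all large $n$. Take logarithms and divide by $nP_n(C)$, which is at least $k_n$ by a.2 because $C$ contains a cell. Doing this for both $t$ and $-t$, with $0<t<1$, gives

$$\frac{\log(1+t)-\gamma_n}{-\log(1-t)}\le\frac{P(C)}{P_n(C)}\le\frac{-\log(1-t)+\gamma_n}{\log(1+t)}\quad\text{for all }C\in\mathcal F_n.\tag{7}$$

Both bounds tend to $1$ when $n\to\infty$ and then $t\to0$ along $1/2,1/3,\dots$. Hence

$$\eta_n:=\max_{C\in\mathcal F_n}\left|\log\frac{P(C)}{P_n(C)}\right|\to0\quad\text{a.s.}\tag{8}$$

### B. Final Argument

Fix a sample sequence for which (8) holds and the limit in a.3 holds for all rational $\delta>0$, and hence for all $\delta>0$. Almost every sequence qualifies. Theorem 1 gives $D_n\to I(X;Y)$.

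For large $n$, every cell $B$ has $P(B)>0$ and $Q(B)>0$ by (8). Put $\ell_B=\log(P(B)/Q(B))$. The logarithm in (4) differs from $\ell_B$ by at most $3\eta_n$, and $|P_n(B)-P(B)|\le(e^{\eta_n}-1)P(B)$. Also $-\ell_B\le Q(B)/P(B)$, so $P(B)|\ell_B|\le P(B)\ell_B+2Q(B)$. Therefore

$$|\hat I_n(X;Y)-D_n|\le3\eta_n+\sum_B|P_n(B)-P(B)|\,|\ell_B|\le3\eta_n+(e^{\eta_n}-1)(D_n+2).\tag{9}$$

If $I(X;Y)<\infty$, the right side tends to $0$. If $I(X;Y)=\infty$, dividing (9) by $D_n$ gives $\hat I_n(X;Y)/D_n\to1$. In both cases $\hat I_n(X;Y)\to I(X;Y)$. □

[^1]: The strips inherit measurability from the cells. If $B$ contains one of the sample points $Z_i=(X_i,Y_i)$, then $x\in B_1$ exactly when $(x,Y_i)\in B$ for some $i\le n$, and similarly for $B_2$.
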